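# A Short Regret Analysis for Contextual Conservative Interleaving Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy on Confidence Widths (GCW) meta-algorithm of Takemura (2023) mixes the recommendations of a base algorithm with baseline actions to meet a performance constraint in every round. We give a one-page analysis of GCW. A single potential sum and a single scalar inequality yield both the gap-dependent and the gap-independent regret bound, with explicit constants.

The main theorem of that paper cannot be proved verbatim, because it is false. Its proof relies on an optimism inequality and a confidence event, and we give counterexamples in which each of these fails together with the theorem. Whenever the two premises hold, our argument gives the entire claimed bound. For an arbitrary base algorithm, we identify a missing term and show that one additional step in GCW removes it. Finally, a layered algorithm recovers the claimed dependence on the number of actions when the noise is independent and the feasible sets are oblivious.

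## 1. Introduction

In a stochastic bandit problem, a learner must try uncertain actions in order to find good ones. Conservative bandit problems limit the harm of these trials by comparing the learner with a baseline. In the contextual conservative interleaving bandit (CCIB) problem, the learner selects $k$ of $N$ actions in each of $T$ rounds. Rewards are linear in $d$-dimensional features, and at most $m$ selected actions may be worse than their baseline counterparts.

Takemura (2023), cited below as T23, introduced this problem and the GCW algorithm. GCW pairs a safe set of actions with the set recommended by a base algorithm $\mathcal A$ and explores the $n\le m$ most uncertain pairs. Let $\Delta$ be the sub-optimality gap, and define

$$\nu=\log(kT),\qquad \iota_N=\log(NkT/\delta),\qquad \iota_d=d\log(kT/\delta),$$

$$G(z)=dk\nu+\min\left(k\sqrt{\frac{dT\nu z}{n}},\ \frac{dk\nu z}{n\Delta}\right).$$

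Theorem 5.1 of T23 asserts that, with probability at least $1-\delta$, GCW meets all the constraints and has regret

$$R(T)\le R_{\mathcal A}(T)+O\big(G(\min(\iota_N,\iota_d))\big),\tag{1}$$

where $R_{\mathcal A}(T)$ is the regret bound of $\mathcal A$. The printed bound contains one more term, which $G$ dominates because $n\le k$.

Our main contribution is a shorter analysis. The original proof, the only one we know of, treats explored and unexplored actions separately. It introduces auxiliary Gram matrices, counts the rounds with large widths, shows that small widths cause no regret, and combines these facts by the Cauchy–Schwarz inequality. It also uses the matroid greedy algorithm. We need none of these steps. The $n$ widest pairs carry at least an $n/k$ fraction of the truncated squared widths of all $k$ pairs, so the usual determinant potential pays for all pairs at once.

We do not prove the literal statement, since it fails in two independent ways. First, GCW can have linear regret with C$^2$UCB as its base algorithm, even without noise. Second, the confidence radius that produces $\iota_N$ can lead GCW to violate the constraint with probability tending to one. The noise assumption must also be read as conditioning on earlier observations of the same round. Section 6 proves these claims, and Table 1 lists what holds instead.

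*Table 1.* High-probability regret bounds under the performance constraints. The term $D(T)$ is defined in (6).

| Algorithm | Condition | Regret |
|---|---|---|
| GCW | any base algorithm | $R_{\mathcal A}(T)+2D(T)+O(G(\iota_d))$ |
| GCW | optimistic recommendations | $O(G(\iota_d))$ |
| GCW with screening | any base algorithm | $O(G(\iota_d))$ |
| Layered interleaving | independent noise, oblivious feasible sets | $O(G(\iota_N))$ |

## 2. Related Work

### 2.1. Conservative Bandits

Wu et al. (2016) studied constraints on the cumulative reward relative to a baseline. Katariya et al. (2019) introduced the item-wise constraint used here. They also proposed the safe set obtained by giving upper confidence bounds to baseline items and lower confidence bounds to the others.

T23 extended this approach to changing features by charging the uncertainty of unplayed actions to the widest played ones. That idea remains the basis of our proof. Our inequality (8) is the part of T23's Lemma 5.4 that holds for every base algorithm, and our safety argument follows these two papers.

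### 2.2. Contextual Combinatorial Semi-Bandits

Qin et al. (2014) proposed C$^2$UCB for the unconstrained, contextual combinatorial semi-bandit (CCS) problem. Oetomo et al. (2019) corrected their determinant calculation, and Takemura et al. (2021) truncated the potential at the reciprocal of the batch size. Lemma 5.3 below is this known potential bound, which we reprove.

Item-wise comparison with an optimal set goes back to Kveton et al. (2014). Bounding a loss $g\ge\Delta$ by $g^2/\Delta$ is standard (Dani et al., 2008), and T23 does so for the explored actions. Our simplification is to apply this bound to every pair before comparing widths.

### 2.3. Adaptive Designs

Fixed-design confidence intervals are known to fail under adaptive sampling (Lattimore & Szepesvári, 2020, Chapter 20; Khamaru et al., 2021; Lattimore, 2023). Our second counterexample adapts the device of accumulating a small bias over many coordinates, which Hamidi & Bayati (2020) used against Thompson sampling.

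Our layered algorithm uses the data splitting of Auer (2002) and Chu et al. (2011), with the geometric summation over layers of Li et al. (2019). Such rates depend on oblivious features: for adaptive features, Jin (2026) shows that a polynomial dependence on $N$ is unavoidable when $N\le d$.

## 3. Problem Setting

### 3.1. Contextual Conservative Interleaving Bandits

Actions are called *arms* and are indexed by $[N]$. Round $t$ reveals features $x_t(i)\in\mathbb R^d$, a family $\mathcal S_t$ of feasible $k$-subsets of $[N]$, and a baseline $B_t\in\mathcal S_t$. The learner plays $I_t\in\mathcal S_t$ and sees $r_t(i)=\mu_t(i)+\eta_t(i)$ for $i\in I_t$, where $\mu_t(i)=\theta^\top x_t(i)$.

A *maximizer* of a function $f$ on the arms is a feasible set with the largest sum of $f$. Fix a maximizer $I_t^*$ of $\mu_t$. The regret is

$$R(T)=\sum_{t\in[T]}\Big(\sum_{o\in I_t^*}\mu_t(o)-\sum_{i\in I_t}\mu_t(i)\Big).$$

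The performance constraint asks, in every round, for a bijection $\rho_t:I_t\to B_t$ with

$$\big|\{i\in I_t:\mu_t(i)<\mu_t(\rho_t(i))\}\big|\le m.\tag{2}$$

The gap $\Delta$ is the least positive value of $\mu_t(o)-\mu_t(i)$ over all $t$, all $o\in I_t^*$, and all arms $i$ of suboptimal sets in $\mathcal S_t$. To avoid trivialities, we assume that $kT\ge2$ and that some feasible set is suboptimal. The notation $O(\cdot)$ treats $R$, $L$ and $M$ below as constants.

### 3.2. Assumptions

**Assumption 3.1.** The features are fixed in advance, $\|\theta\|_2\le M$, $\|x_t(i)\|_2\le L$, and $\mu_t(i)\in[0,1]$.

**Assumption 3.2.** List the observations by round, and within a round by arm index. Each noise is $R$-sub-Gaussian conditionally on the choices made so far and on all earlier noises in this list.

T23 conditions only on earlier rounds, but applies a concentration theorem that requires Assumption 3.2. Remark 6.3 shows that the weaker condition is insufficient.

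**Assumption 3.3.** For any $I,I'\in\mathcal S_t$, the learner knows a *pairing*: a bijection $\rho:I\to I'$ such that $(I\setminus X)\cup\rho(X)\in\mathcal S_t$ for all $X\subseteq I$.

A pairing fixes $I\cap I'$, since otherwise a single exchange would leave only $k-1$ arms. Thus distinct pairs are disjoint, and any choice of one arm from each pair is feasible. A single exchange cannot improve a maximizer, so

$$f(i)\ge f(i')\quad\text{whenever an arm $i$ of a maximizer of $f$ is paired with $i'$.}\tag{3}$$

We use no other combinatorial facts.

## 4. Algorithm

Algorithm 1 without step 2′ is GCW. Step 2′ is our optional repair.

**Algorithm 1** (GCW with optional screening)

*Input:* $\lambda>0$, radii $\beta_t>0$, an integer $1\le n\le\min(m,k)$, and a base algorithm $\mathcal A$.

In round $t$:

1. From all past observations, compute
$$V_{t-1}=\lambda I+\sum_{u<t}\sum_{i\in I_u}x_u(i)x_u(i)^\top,\qquad \hat\theta_t=V_{t-1}^{-1}\sum_{u<t}\sum_{i\in I_u}r_u(i)x_u(i).$$
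The *width* of arm $i$ is $w_t(i)=\|x_t(i)\|_{V_{t-1}^{-1}}$. Set
$$\hat r_t(i)=\hat\theta_t^\top x_t(i)+\beta_tw_t(i),\qquad \check r_t(i)=\hat\theta_t^\top x_t(i)-\beta_tw_t(i).$$

2. Receive from $\mathcal A$ a maximizer $\hat I_t$ of its own reward estimates.

   **2′ (screening).** Pair $\hat I_t$ with a maximizer $U_t$ of $\hat r_t$. In every pair $(a,u)$ with $\hat r_t(u)>\hat r_t(a)+4\beta_tw_t(a)$, replace $a$ by $u$ in $\hat I_t$.

3. Let $\bar r_t$ equal $\hat r_t$ on $B_t$, $\check r_t$ on $\hat I_t\setminus B_t$, and $-\infty$ elsewhere. Take a maximizer $\bar I_t$ of $\bar r_t$. Necessarily $\bar I_t\subseteq\hat I_t\cup B_t$.

4. Pair $\bar I_t$ with $\hat I_t$. The width of a pair is that of its wider arm. Let $J_t$ consist of the wider arm of each of the $n$ widest pairs.

5. Play any $I_t$ that takes one arm from each pair, contains $J_t$, and satisfies $|I_t\setminus\bar I_t|\le n$.

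6. Report to $\mathcal A$ the rewards of those of its recommended arms that were played.

T23 uses $\lambda=(R/M)^2\min(\log N,d)$, which we adopt in all asymptotic statements, and the radius

$$\beta_t=R\sqrt{\min\left(2\log\frac{N(\pi kt)^2}{3\delta},\ d\log\frac{1+L^2kt/\lambda}{\delta}\right)}+M\sqrt\lambda.\tag{4}$$

## 5. Regret Analysis

We first specify what is charged to $\mathcal A$ when there is no screening. Pair $\hat I_t$ with $I_t^*$, and let $o_t(a)$ be the partner of $a$. Consider the reduced CCS instance whose round $t$ asks for one arm from each pair $\{a,o_t(a)\}$ with $a\in\hat I_t\cap I_t$.

By (3), the set $\hat I_t\cap I_t$ maximizes the estimates of $\mathcal A$ in this instance, and its partners form an optimal set. Step 6 supplies exactly the corresponding feedback. As in T23, $R_{\mathcal A}(T)$ denotes a regret bound that remains valid when the feasible family is reduced after the estimates are formed. Thus

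$$\sum_t\sum_{a\in\hat I_t\cap I_t}\big(\mu_t(o_t(a))-\mu_t(a)\big)\le R_{\mathcal A}(T),\tag{5}$$

and every summand is nonnegative. This bound says nothing about rejected recommendations. For those, define the *optimism deficit*

$$D(T)=\sum_t\sum_{a\in\hat I_t\setminus I_t}\big(\mu_t(o_t(a))-\hat r_t(a)\big)_+.\tag{6}$$

Let $\mathcal E$ be the event that $\check r_t(i)\le\mu_t(i)\le\hat r_t(i)$ for all $t$ and $i$. Put $\beta=\max_{t\le T}\beta_t$, $\xi=\log(1+L^2kT/(d\lambda))$, and

$$P=2dk\xi+\min\left(23\,\beta k\sqrt{\frac{dT\xi}{n}},\ \frac{128\,\beta^2dk\xi}{n\Delta}\right).$$

**Theorem 5.1.** *For any base algorithm and any radii, the following hold on $\mathcal E$.*

*(a) Algorithm 1, with or without screening, satisfies (2) in every round.*

*(b) Without screening, $R(T)\le R_{\mathcal A}(T)+2D(T)+P$.*

*(c) With screening, $R(T)\le P$. The same holds without screening if the recommendations are optimistic, meaning that every $\hat I_t$ maximizes $\hat r_t$.*

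The proof in T23 works on $\mathcal E$, and its equation (14) uses the inequality $\hat r_t(a)\ge\hat r_t(o_t(a))$ for rejected recommendations. These two premises give $D(T)=0$. The radius (4) gives $P=O(G(\min(\iota_N,\iota_d)))$. Under the same premises, part (b) is therefore the full bound (1).

With a valid radius, we obtain the first three rows of Table 1.

**Corollary 5.2.** *If $\beta_t=R\sqrt{d\xi+2\log(1/\delta)}+M\sqrt\lambda$, then (a)–(c) hold with probability at least $1-\delta$, and $P=O(G(\iota_d))$. For $d\ge2$, one may instead use (4) with only its second branch.*

The corollary follows from the standard confidence ellipsoid (Appendix A). The proof of Theorem 5.1 is deterministic and uses no outside results.

### 5.1. Proof of the Regret Bounds

**Lemma 5.3.** *Let $J_t\subseteq K_t\subseteq[N]$ with $|J_t|\le n$ and $|K_t|\le k$, and let $V_t=\lambda I+\sum_{u\le t}\sum_{i\in K_u}x_u(i)x_u(i)^\top$. Then*

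$$\sum_{t\in[T]}\sum_{j\in J_t}\min\big(1/n,\ \|x_t(j)\|^2_{V_{t-1}^{-1}}\big)\le2d\xi.$$

*Proof.* Let $y=\sum_{i\in K_t}\|x_t(i)\|^2_{V_{t-1}^{-1}}$. The inner sum is at most $\min(1,y)\le2\log(1+y)$. Since $\det(I+H)\ge1+\operatorname{tr}H$ for $H\succeq0$, we have $1+y\le\det V_t/\det V_{t-1}$. Now telescope and use $\det V_T\le(\operatorname{tr}V_T/d)^d\le\lambda^de^{d\xi}$. □

*Proof of Theorem 5.1(b) and (c).* Write $w$ for the width of a pair in step 4. The $n$ largest of these $k$ widths are the widths of the arms in $J_t\subseteq I_t$. Lemma 5.3 with $K_t=I_t$ therefore gives

$$\sum_t\sum_{\text{pairs}}\min(1/n,w^2)\le\frac kn\cdot2d\xi.\tag{7}$$

Discard the rounds in which $I_t$ is optimal, as they contribute no regret. In a remaining round, drop the subscript $t$ and consider a pair $(b,a)\in\bar I\times\hat I$ with played arm $i$. By (3),

$$\hat r(b)\ge\bar r(b)\ge\bar r(a)\ge\check r(a).$$

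Hence $\hat r(i)\ge\check r(a)$ whether $i=a$ or $i=b$. Both confidence intervals have length at most $2\beta w$, so

$$\mu(i)\ge\hat r(a)-4\beta w.\tag{8}$$

We will assign the arms $o\in I^*$ bijectively to the pairs, so that the losses $g=\mu(o)-\mu(i)\le1$ add up to the regret. Call a pair *cheap* if $g\le8\beta w$.

*Pairs that are not cheap.* In case (b), take $o=o_t(a)$. If $i=a$, then $g$ is a summand of (5). If $i\ne a$ and $g>8\beta w$, then (8) gives

$$\mu(o)-\hat r(a)\ge g-4\beta w>g/2,$$

so $g$ is at most twice a summand of (6). These pairs cost at most $R_{\mathcal A}(T)+2D(T)$ in total.

In case (c), let $u\in U$ be the arm associated with $a$ in step 2′. For optimistic recommendations without screening, take $U=\hat I$ and $u=a$. Pair $U$ with $I^*$ and let $o$ be the partner of $u$. By (3) and the screening rule,

$$\mu(o)\le\hat r(o)\le\hat r(u)\le\hat r(a)+4\beta w.$$

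Together with (8), this shows that every pair is cheap.

*Cheap pairs.* For any $\varepsilon>0$, a cheap pair satisfies

$$g\le\varepsilon\,\mathbb 1(\varepsilon>\Delta)+\Big(n+\frac{64\beta^2}{\varepsilon}\Big)\min(1/n,w^2).\tag{9}$$

If $g<\varepsilon$, the first term suffices, because a positive $g$ is at least $\Delta$. If $g\ge\varepsilon$, the second term suffices, because $g\le1$ and $g\le g^2/\varepsilon\le64\beta^2w^2/\varepsilon$.

By (7) and (9), the cheap pairs cost at most

$$kT\varepsilon\,\mathbb 1(\varepsilon>\Delta)+2dk\xi+\frac{128\beta^2dk\xi}{n\varepsilon}.\tag{10}$$

The choices $\varepsilon=\beta\sqrt{128d\xi/(nT)}$ and $\varepsilon=\Delta$ give the two branches of $P$. □

### 5.2. Performance Guarantee

*Proof of Theorem 5.1(a).* Pair $\bar I_t$ with $B_t$. If $i$ has a partner $b\ne i$, then $i\in\hat I_t\setminus B_t$, and (3) gives

$$\mu_t(i)\ge\check r_t(i)=\bar r_t(i)\ge\bar r_t(b)=\hat r_t(b)\ge\mu_t(b).$$

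So no arm of $\bar I_t$ is worse than its partner. The set $I_t$ replaces at most $n\le m$ of these arms. □

### 5.3. Logarithmic Dependence on the Number of Arms

The first branch of (4) is invalid, but the rate it was meant to provide can be attained by another algorithm.

**Theorem 5.4.** *Suppose also that the families $\mathcal S_t$ are fixed in advance and that all $\eta_t(i)$ are independent and $R$-sub-Gaussian. With probability at least $1-\delta$, Algorithm 2 satisfies (2) in every round and has $R(T)=O(G(\iota_N))$.*

The algorithm and the proof are in Appendix B. Under these assumptions, choosing in advance between Algorithm 2 and screened GCW achieves all of (1), even without the term $R_{\mathcal A}(T)$.

## 6. Counterexamples

In each example, the arms are divided into $k$ groups, and a feasible set takes one arm from each group. Matching within groups gives the pairings. We identify arms with their features and run GCW without screening. The base algorithm is C$^2$UCB, whose estimates are the upper confidence bounds of step 1 computed from the data reported to it.

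**Theorem 6.1.** *There is a noiseless instance with fixed features, $N=8$, $d=k=3$, $n=m=1$ and $\Delta=1/2$ on which GCW with C$^2$UCB has $R(T)=T$, for every $\lambda>0$ and all positive radii.*

*Proof.* Let $\theta=e_2$. Group 1 contains $e_3$ and the baseline arm $0$. Groups 2 and 3 each contain $0.6e_1$, $0.5e_2$, and the baseline arm $0.5e_1$. We show by induction that

$$\hat I_t=(e_3,\,0.6e_1,\,0.6e_1),\qquad I_t=(e_3,\,0.5e_1,\,0.5e_1).$$

Suppose this holds before round $t$. All observed rewards are zero, and $\mathcal A$ has received data only on $e_3$. It therefore prefers $e_3$ to $0$ and ranks the other groups by Euclidean length, which gives the stated $\hat I_t$.

The function $\bar r_t$ is negative on $\hat I_t$ and nonnegative on $B_t$, so $\bar I_t=B_t$. Moreover,

$$w_t(e_3)^2=\frac1{\lambda+t-1}>\frac{0.36}{\lambda+(t-1)/2}=w_t(0.6e_1)^2>w_t(0.5e_1)^2.$$

Thus $J_t=\{e_3\}$. This uses the only permitted departure from $\bar I_t$, so $I_t$ is forced. Its total mean reward is $0$, while the optimum is $1$. □

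C$^2$UCB has a regret bound of order $\sqrt T$ up to logarithms (Takemura et al., 2021), and the left side of (5) is zero here. The example therefore contradicts (1). With the radius (4), the event $\mathcal E$ holds and $D(T)=T-o(T)$, so the deficit term has the correct order.

**Theorem 6.2.** *Fix $\delta\in(0,1)$. There is a sequence of oblivious instances with independent noise, $N=6$, $k=2$ and $n=m=1$ on which GCW with C$^2$UCB, both using the parameters of T23, violates (2) with probability tending to one.*

*Proof.* Take an orthonormal basis $e_0,e_1,\dots,e_q,f_1,\dots,f_q$ and let $\theta=e_0$ and $T=2q+1$. The noises are independent uniform signs. Set $R=L=1$ and $M=\sqrt{\log6}$, so that $\lambda=1$. There are two groups of three arms, and all unspecified features are zero.

In the first $2q$ rounds, the baseline arms have zero features. Group 1 offers $e_j$ in round $2j-1$, and both $e_j$ and $f_j/\sqrt2$ in round $2j$. In each of these rounds, the recommended arm of group 1 is the only arm of positive width in $\hat I_t\cup B_t$, so it is played. Consequently GCW and $\mathcal A$ have identical estimates throughout.

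The two nonzero arms of round $2j$ have equal widths. Hence $e_j$ is sampled again exactly when its first reward was $+1$. The coordinates $\hat\theta_T^\top e_j$, $j\in[q]$, are thus independent. They take the values $-1/2$, $0$, $2/3$ with probabilities $1/2$, $1/4$, $1/4$, and have mean $-1/12$.

In round $T$, each group offers the baseline arm $e_0$ and the arm $z=-q^{-1/2}\sum_{j=1}^qe_j$. By the law of large numbers, $\hat\theta_T^\top z\ge\sqrt q/24$ with probability tending to one. All widths are at most $1$, and (4) gives $\beta_T=O(\sqrt{\log(q/\delta)})$. On this event, for large $q$,

$$\check r_T(z)\ge\sqrt q/24-\beta_T>\beta_T=\hat r_T(e_0).$$

Both $\hat I_T$ and $\bar I_T$ then consist of the two copies of $z$. Both played arms have mean $0$ and both baseline arms have mean $1$, which violates (2). □

**Remark 6.3.** Conditioning only on earlier rounds would allow all noises of a round to equal one random sign. Take $R=L=M=1$, $d=2$, $\theta=e_2$, $n=m=1$, and $k$ groups of two arms. In round 1, every feature is $e_1$. In round 2, each group offers $e_1$ and the baseline arm $e_2/\sqrt k$.

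Both branches of (4) are $O(\sqrt{\log k})$ for fixed $\delta$. If the first sign is positive, then $\check r_2(e_1)\to1$ and $\hat r_2(e_2/\sqrt k)\to0$ as $k\to\infty$, and C$^2$UCB recommends $e_1$. For large $k$, all $k$ played arms are therefore worse than the baseline with probability at least $1/2$.

## 7. Conclusion

Inequalities (7)–(9) account for the whole cost of conservative exploration in GCW. They yield the bound of T23 under the premises its proof uses, and they show how to correct the statement for arbitrary base algorithms.

Two questions remain. We have not bounded $D(T)$ for Thompson sampling without screening. We also do not know whether the rate $G(\iota_N)$ is attainable when the noise is only conditionally sub-Gaussian or the feasible families are adaptive.

## A. Known Results

**Theorem A.1** (Abbasi-Yadkori et al., 2011, Theorem 2). *Let $(\mathcal H_\tau)$ be a filtration. Suppose $X_\tau\in\mathbb R^d$ is $\mathcal H_{\tau-1}$-measurable, and $\eta_\tau$ is $\mathcal H_\tau$-measurable and $R$-sub-Gaussian given $\mathcal H_{\tau-1}$. Let $\|\theta\|_2\le M$ and $\lambda>0$, and put*

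$$\Lambda_\tau=\lambda I+\sum_{u\le\tau}X_uX_u^\top,\qquad \tilde\theta_\tau=\Lambda_\tau^{-1}\sum_{u\le\tau}X_u(\theta^\top X_u+\eta_u).$$

*With probability at least $1-\delta$, for all $\tau\ge0$,*

$$\|\tilde\theta_\tau-\theta\|_{\Lambda_\tau}\le R\sqrt{\log(\det\Lambda_\tau/\lambda^d)+2\log(1/\delta)}+M\sqrt\lambda.$$

*Proof of Corollary 5.2.* Apply Theorem A.1 to the list in Assumption 3.2, at $\tau=k(t-1)$. The trace bound in the proof of Lemma 5.3 gives

$$\log(\det V_{t-1}/\lambda^d)\le d\log(1+L^2kt/(d\lambda)).$$

So, with probability at least $1-\delta$, either radius satisfies $\|\hat\theta_t-\theta\|_{V_{t-1}}\le\beta_t$ for all $t$. The Cauchy–Schwarz inequality then gives $\mathcal E$. Finally, $\xi=O(\nu)$ and $\beta^2=O(\iota_d)$. □

## B. Layered Interleaving

### B.1. Algorithm

Let $S=\lceil\log_2(kT)\rceil$ and $\beta=R\sqrt{2\log(2NTS/\delta)}+M\sqrt\lambda$. The algorithm keeps $S$ disjoint data sets, called *layers*, which are initially empty. In round $t$, let $\hat\mu^s(i)$ and $w^s(i)$ be the ridge prediction and the width of arm $i$ computed from layer $s$ alone. Set $\hat\mu^0=0$. Ties are broken by a fixed order.

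**Algorithm 2** (round $t$)

Start with $I=B_t$, $J=\emptyset$ and $\mathcal F=\mathcal S_t$. For stages $s=1,\dots,S$, with $h=2^{-s}$:

1. Let $W=\{i\notin J:\beta w^s(i)>h\}$.
2. Let $A$ maximize the sum of $f=\hat\mu^{s-1}+4h\mathbb 1_W$ over $\mathcal F$.
3. Let $J_t^s$ consist of the first $\min(n-|J|,|A\cap W|)$ arms of $A\cap W$.
4. *Update* $I$ as follows. Pair it with $A$. In each pair $(b,a)$, replace $b$ by $a$ if $a\in J_t^s$ or $\hat\mu^{s-1}(a)\ge\hat\mu^{s-1}(b)+4h$.
5. Add $J_t^s$ to $J$. If $|J|=n$, leave the loop. Otherwise replace $\mathcal F$ by $\{F\in\mathcal F:F\cap W=A\cap W\}$.

Play $I_t=I$ and add the observations of $J_t^s$ to layer $s$ for each $s$. For stages that were not reached, $J_t^s=\emptyset$.

### B.2. Proof of Theorem 5.4

**Confidence intervals.** The set $J_t^s$ depends only on the past contents of layers below $s$ and on the past indices (round, arm) in layer $s$. By induction on $t$, all indices of layer $s$ are determined by the complete contents of the lower layers.

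We may therefore reveal the noise one layer at a time. The layers are disjoint and the noises are independent. Given the lower layers, layer $s$ thus has a fixed design with independent $R$-sub-Gaussian noise.

Let $V$ be its regularized Gram matrix in some round, and let $j$ index its observations so far. The prediction error at $x$ is

$$\sum_j(x^\top V^{-1}x_j)\eta_j-\lambda x^\top V^{-1}\theta.$$

The squared coefficients sum to at most $\|x\|^2_{V^{-1}}$, and the last term has absolute value at most $M\sqrt\lambda\|x\|_{V^{-1}}$. A sub-Gaussian tail bound and a union bound show that, with probability at least $1-\delta$,

$$|\hat\mu^s(i)-\mu_t(i)|\le\beta w^s(i)\qquad\text{for all }t\in[T],\ i\in[N],\ s\in[S].$$

We work on this event.

**One stage.** At the start of stage $s$, every $F\in\mathcal F$ contains $J$, and its other arms satisfy

$$|\hat\mu^{s-1}(i)-\mu_t(i)|\le2h.\tag{11}$$

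For $s=1$, this holds because the means lie in $[0,1]$. Step 5 preserves it, since $J_t^s=A\cap W$ whenever the loop continues.

The family $\mathcal F$ is obtained from $\mathcal S_t$ by requiring some arms and forbidding others. It is therefore closed under exchanges along pairings of its members. In particular, $f(a)\ge f(b)$ in every pair $(b,a)$ between a set $F\in\mathcal F$ and $A$.

Apply the update of step 4 to any such $F$. If $b$ is replaced by $a\ne b$, both arms satisfy (11). The mean then decreases by at most $8h$, and it does not decrease unless $a\in J_t^s$.

If the loop continues, the updated set belongs to the next family. Indeed, every pair with $a\in W$ contributes $a$. A pair with $b\in W$ and $a\notin W$ also contributes $a$, because $f(a)\ge f(b)$ is then the second replacement condition.

**One round.** Let $\sigma$ be the last stage reached, and let $J$ now denote its final value. Apply all $\sigma$ updates to any $F\in\mathcal S_t$ and follow its $k$ positions. A position holding an arm of $J_t^s$ after stage $s$ never changes again, and its mean has decreased by at most $8\cdot2^{-s}$. The mean of every other position has not decreased. Taking $F=B_t$ proves (2), since $|J|\le n\le m$.

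For $i\in I_t$, define its level by $\ell(i)=s$ if $i\in J_t^s$, and $\ell(i)=\sigma$ if $i\notin J$. We claim that $I_t$ can be matched with $I_t^*$ so that the losses satisfy

$$g(i)\le12\cdot2^{-\ell(i)}.\tag{12}$$

Let $O$ be the result of applying the updates to $F=I_t^*$. Both $O$ and $I_t$ contain $J$, and we match these arms with themselves. The last update identifies each of $I_t\setminus J$ and $O\setminus J$ with $A\setminus J$. If $i\in I_t\setminus J$ and $o\in O\setminus J$ correspond to the same $a$, then, with $h=2^{-\sigma}$,

$$\hat\mu^{\sigma-1}(o)\le f(o)\le f(a)\le\hat\mu^{\sigma-1}(a)+4h\le\hat\mu^{\sigma-1}(i)+8h.$$

By (11), $\mu_t(o)\le\mu_t(i)+12h$. Tracing the positions of $O$ back to $I_t^*$ proves (12).

**Summation.** Fix $\varepsilon>0$. Let $\phi(s)=12\cdot2^{-s}$ if $s<S$ and $12\cdot2^{-s}\ge\varepsilon$, and let $\phi(s)=0$ otherwise. This function is nonincreasing. In a round with suboptimal $I_t$, (12) gives

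$$g(i)\le\phi(\ell(i))+\varepsilon\,\mathbb 1(\varepsilon>\Delta)+12\cdot2^{-S}.$$

If $\sigma=S$, then $\phi(\ell(i))=0$ outside $J$. Otherwise $|J|=n$, and $J$ has the $n$ lowest levels in $I_t$. In both cases,

$$\sum_{i\in I_t}\phi(\ell(i))\le\frac kn\sum_s|J_t^s|\,\phi(s).$$

Every arm of $J_t^s$ has $w^s(i)^2>4^{-s}/\beta^2$. Lemma 5.3, applied to layer $s$ with $K_t=J_t=J_t^s$, gives

$$\sum_t|J_t^s|\le2d\xi\,(n+4^s\beta^2).$$

Since $\sum_s\phi(s)\le12$, $\sum_s4^s\phi(s)\le288/\varepsilon$ and $2^S\ge kT$, we obtain

$$R(T)\le12+kT\varepsilon\,\mathbb 1(\varepsilon>\Delta)+24dk\xi+\frac{576\beta^2dk\xi}{n\varepsilon}.$$

Comparison with (10) yields $R(T)\le12(1+P)$. Here $\beta^2=O(\iota_N)$, so $R(T)=O(G(\iota_N))$. □
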